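# The largest regularization parameter for stationary undamped forward-backward plug-and-play with proximal denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal denoiser is the proximal operator of an $M$-weakly convex function, but only at stepsize $1$. In forward-backward Plug-and-Play (PnP), this limits the weight $\lambda$ of a convex data term with $L_f$-Lipschitz gradient. Hurault, Chambolle, Leclaire and Papadakis reached the range $\lambda L_fM<1$ by evaluating the gradient at an average of past iterates. We determine how far this idea can go. We allow constant inertia and any fixed affine combination of past iterates whose weights have a finite first absolute moment. If the output of the denoiser is not damped, the threshold is $\lambda L_fM=1+(1-M)^2$. Above it, every such scheme approaches a nontrivial cycle on some coercive semi-algebraic problem. Below it, changing one coefficient of their algorithm gives vanishing residuals. Bounded iterates then converge under the Kurdyka–Łojasiewicz property, which also settles a question left open for the original algorithm. The lower bound extends to damped schemes, without a claim of sharpness: the damping factor must be $\mathcal O(\lambda^{-1/2})$.

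## 1 Introduction

We consider image restoration problems of the form

$$\min_{x\in\mathbb R^n} F(x):=\lambda f(x)+\phi(x),$$

where the data-fidelity term $f$ is convex with $L_f$-Lipschitz gradient and the regularizer $\phi$ is accessed through a denoiser. Mildly degraded images call for a large $\lambda$. We ask how large $\lambda$ can be in a forward-backward algorithm with a convergence guarantee.

**Plug-and-Play with a proximal denoiser.** PnP methods [1] put a denoiser in the place of a proximal step. Let $D=\mathrm{Id}-\nabla g$, where $\nabla g$ is $L$-Lipschitz and $0<L<1$. Then $D=\operatorname{Prox}_\phi$ for a function $\phi$ that is weakly convex with constant $M=L/(1+L)$ [2, 3]. The network does not provide $\operatorname{Prox}_{\tau\phi}$ for $\tau\neq1$, so stepsize conditions become conditions on $\lambda$.

Hurault, Chambolle, Leclaire and Papadakis [3] obtain $\lambda L_f<2-M$ for Proximal Gradient Descent (PGD). Their $\alpha$PGD algorithm, related to a method of Tseng [4], evaluates $\nabla f$ at an average of past iterates and reaches $\lambda L_f<1/M$. They prove that its cluster points are stationary. They leave open the convergence of the whole sequence under the Kurdyka–Łojasiewicz (KŁ) property.

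Later works modify the iteration further. Parenti, Bonettini and Prato [5] use inexact proximal steps and a line search. Tapia-Riera, Castera and Papadakis [6] study a primal-dual method that moves only a fraction $\eta$ of the way to the denoised point. They obtain stationary cluster points for

$$\lambda L_f<M+\frac{2(1-M)}{\eta}.\tag{1}$$

Every $\lambda$ is thus allowed, at the cost of a small $\eta$, which slows the algorithm.

These conditions are sufficient. They do not tell whether damping is needed, or whether a better averaging rule could remove the restriction on $\lambda$. We know of no earlier lower bound covering all such rules.

**Cycles and multipliers.** Cycles on roots of unity were constructed for the heavy-ball method in [7] and for feedback systems in [8]. Such cycles are dual to Zames–Falb multipliers [9, 10], and Kharitenko and Scherer [11] showed that the multiplier test is exact when the dimension is free. These works treat a given system or a given method. To treat all averaging rules at once, we prove an integral inequality on the phase of a multiplier, using the Wiener–Hopf factorization of random walks [12]. Other phase limitations appear in [10, 13].

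### Contributions and outline

Section 2 defines *stationary schemes*, which have constant damping $\eta\in(0,1]$, constant inertia and a fixed averaging rule. It also proves the phase inequality.

In Section 3, we show that every stationary scheme fails on some coercive semi-algebraic problem as soon as

$$\lambda L_f>\Lambda_\eta:=M+\frac{2(1-M)}{\eta}+\frac{2(1-M)^2}{M\eta^2}.\tag{2}$$

The dimension of the problem depends on the scheme, and its data term need not be quadratic. We also give a weaker bound for adaptive schemes.

In Section 4, we show that the bound is sharp without damping. Every $\lambda L_f<\Lambda_1=(1+(1-M)^2)/M$ is handled by a variant of $\alpha$PGD with two weights and the same cost per iteration. The theorem includes convergence of bounded iterates under the KŁ property, and it covers $\alpha$PGD itself. The number $\Lambda_1$ also appears in [6], as the value of the sufficient bound (1) for their damped method at $\eta=M$.

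## 2 Definitions and useful properties

### 2.1 Definitions

From now on we absorb $\lambda$ into $f$ and write $\ell=\lambda L_f$ and $F=f+\phi$. We use two classes of functions on $\mathbb R^n$:

- $\mathcal F_\ell$ is the class of nonnegative convex functions with $\ell$-Lipschitz gradient.
- $\mathcal G_L$ is the class of nonnegative coercive $\mathcal C^2$ functions with $L$-Lipschitz gradient.

Let $g\in\mathcal G_L$ with $0<L<1$. The map $D=\mathrm{Id}-\nabla g$ is bijective by the contraction principle. By [3, Proposition 5], $D=\operatorname{Prox}_\phi$, where $\phi=(g-\frac12\|\nabla g\|^2)\circ D^{-1}$. Moreover $\phi\ge g$, and $\phi$ is $M$-weakly convex, meaning that $\phi+\frac M2\|\cdot\|^2$ is convex.

**Definition 1 (Stationary scheme).** Let $\eta\in(0,1]$ and $\theta\in[0,1)$. Let $(h_j)_{j\ge1}$ be real numbers with $\sum h_j=1$ and $\sum j|h_j|<\infty$. The associated scheme starts from $x_k=x_0$ for $k\le0$ and iterates

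$$\begin{cases}q_{k+1}=\sum_{j\ge1}h_jx_{k+1-j},\\[2pt] x_{k+1}=(1-\eta)x_k+\eta\,D\big(x_k+\theta(x_k-x_{k-1})-\nabla f(q_{k+1})\big).\end{cases}\tag{3}$$

It is *undamped* if $\eta=1$.

The weights may have either sign, and all coefficients may depend on $L$ and $\ell$. The undamped schemes include PGD, $\alpha$PGD, and the constant-momentum versions of iPiano [14] and of Nesterov's proximal gradient method.

We write $\partial$ for the limiting subdifferential and use the KŁ property in the following uniform form [15, Lemma 6]. Let $F$ be a KŁ function equal to a constant $F^*$ on a compact set $\Omega$ of stationary points. Then there are $\varepsilon>0$ and a continuous concave function $\psi$ on $[0,\varepsilon)$, with $\psi(0)=0$, of class $\mathcal C^1$ with $\psi'>0$ on $(0,\varepsilon)$, such that

$$\psi'(F(x)-F^*)\operatorname{dist}(0,\partial F(x))\ge1\tag{4}$$

whenever $\operatorname{dist}(x,\Omega)<\varepsilon$ and $0<F(x)-F^*<\varepsilon$. Proper lower semicontinuous (lsc) semi-algebraic functions are KŁ.

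### 2.2 Useful inequalities

If $\phi$ is $M$-weakly convex, $v\in\partial\phi(x)$ and $\alpha\in[0,1]$, then

$$\phi(y)\ge\phi(x)+\langle v,y-x\rangle-\tfrac M2\|y-x\|^2,\tag{5}$$

$$\phi(\alpha x+(1-\alpha)y)\le\alpha\phi(x)+(1-\alpha)\phi(y)+\tfrac M2\alpha(1-\alpha)\|x-y\|^2.\tag{6}$$

If $f$ is convex with $\ell$-Lipschitz gradient and $0<s\le1/\ell$, then [16, Theorem 2.1.5]

$$\tfrac s2\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac1{2s}\|y-x\|^2.\tag{7}$$

### 2.3 Multipliers

Let $\mathbb T$ be the unit circle and $\overline{\mathbb D}$ the closed unit disk. A *multiplier* is a function on $\mathbb T$ of the form

$$\Pi(w)=1-\sum_{j\in\mathbb Z\setminus\{0\}}\pi_jw^j,\qquad\pi_j\ge0,\quad\sum_j\pi_j\le1.$$

Its real part is positive outside a finite set, and there we take $\arg\Pi\in(-\frac\pi2,\frac\pi2)$.

For $0<r<1$, define the positive linear functional

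$$J_r(u)=\frac2\pi\int_0^\pi u(e^{it})\,\frac{r\sin t}{|1-re^{it}|^2}\,dt.$$

The fraction in the integrand equals $\sum_{j\ge1}r^j\sin jt$. Hence

$$J_r(\operatorname{Im}G)=G(r)-G(0)\tag{8}$$

for every $G$ that is continuous on $\overline{\mathbb D}$ and holomorphic inside with real Taylor coefficients.

**Lemma 1 (Phase inequality).** *Every multiplier satisfies $J_r(\arg\Pi)\ge\log(1-r)$.*

*Proof.* For $0<\varepsilon<1$, let $\Pi_\varepsilon=1-\varepsilon\sum\pi_jw^j$. The function

$$-\log\Pi_\varepsilon=\sum_{k\ge1}\frac{\varepsilon^k}{k}\Big(\sum_j\pi_jw^j\Big)^k$$

has nonnegative summable Fourier coefficients. Split it as $U_++U_-$, where $U_+$ collects the indices $j\ge1$ and $U_-$ the indices $j\le0$. Since $J_r(\operatorname{Im}U_-)\le0$, we have $J_r(\arg\Pi_\varepsilon)\ge-U_+(r)$.

The coefficients of $e^{U_-}$ are nonnegative and vanish at positive indices. The identity $e^{-U_+}=\Pi_\varepsilon e^{U_-}$ therefore shows that the coefficients of $e^{-U_+}$ at positive indices are nonpositive. Thus

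$$e^{-U_+(w)}=1-\sum_{j\ge1}c_jw^j,\qquad c_j\ge0.$$

Evaluating at $w=1$ gives $\sum c_j<1$, so $e^{-U_+(r)}\ge1-r$. We conclude by dominated convergence as $\varepsilon\to1$. ∎

**Lemma 2.** *Let $B$ be continuous and zero-free on $\overline{\mathbb D}$, holomorphic inside with real Taylor coefficients, and let $B(0)>0$. Assume that*

- *(a) $\bar wB(w)\notin(0,\infty)$ for $w\in\mathbb T\setminus\{1\}$;*
- *(b) $\operatorname{Re}[\bar wB(w)\Pi(w)]\le0$ on $\mathbb T$ for some multiplier $\Pi$.*

*Then $B(1)\le2B(0)$.*

*Proof.* Take the branch of $\log B$ that is real on $[-1,1]$. For $w=e^{it}$ with $0<t\le\pi$, the function

$$\omega(t)=\pi-t+\operatorname{Im}\log B(w)$$

is a continuous argument of $-\bar wB(w)$, and $\omega(\pi)=0$. By (a) it never equals $\pm\pi$, so $|\omega|<\pi$.

Outside a finite set we thus have $|\omega+\arg\Pi|<3\pi/2$. By (b) the cosine of this angle is nonnegative, so $\omega+\arg\Pi\le\pi/2$. Since $t-\pi/2=\operatorname{Im}\log(1-w^2)$ for $0<t<\pi$, this reads

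$$\operatorname{Im}\log B(w)\le\operatorname{Im}\log(1-w^2)-\arg\Pi(w).$$

We apply $J_r$. Formula (8) also holds for $\log(1-w^2)$, by dominated convergence from $\log(1-\varepsilon w^2)$. With Lemma 1 we get

$$\log\frac{B(r)}{B(0)}\le\log(1-r^2)-\log(1-r)=\log(1+r).$$

It remains to let $r\to1$. ∎

Let $\Omega_N=\{w:w^N=1,\ w\ne1\}$. We call a function $\Gamma:\mathbb T\to\mathbb C$ *cyclic* if there are $N\ge2$ and a probability vector $(\nu_w)_{w\in\Omega_N}$ such that

$$\sum_{w\in\Omega_N}\nu_w\operatorname{Re}\big[(1-w^j)\Gamma(w)\big]\le0\qquad\text{for all }j\in\mathbb Z.\tag{9}$$

The next lemma is a version of the duality in [10, 11]. We prove the form that we need.

**Lemma 3 (Cycle or multiplier).** *Let $\Gamma$ be Lipschitz on $\mathbb T$ and not cyclic. Then*

- *(i) $\Gamma(w)\notin(-\infty,0)$ for $w\in\mathbb T\setminus\{1\}$;*
- *(ii) $\operatorname{Re}[\Gamma\Pi]\ge0$ on $\mathbb T$ for some multiplier $\Pi$.*

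*Proof.* **(i)** If $w\in\Omega_N$ and $w^j\ne1$, then $|\arg(1-w^j)|\le\pi/2-\pi/N$. So the Dirac mass at $w$ satisfies (9) whenever $|\arg(-\Gamma(w))|\le\pi/N$.

Suppose that $\Gamma(w_0)<0$ with $w_0\neq1$. If $w_0$ is a root of unity, take $w=w_0$. Otherwise, Dirichlet's approximation theorem gives arbitrarily large $N$ and $w\in\Omega_N$ with $|w-w_0|\le2\pi/N^2$. Then $\arg(-\Gamma(w))=\mathcal O(N^{-2})$. In both cases $\Gamma$ is cyclic, a contradiction.

**(ii)** Let $N\ge3$ be odd. No probability vector satisfies (9). The minimax theorem therefore gives a probability vector $(\pi^N_j)_{0<|j|<N/2}$ such that $\Pi_N=1-\sum\pi_j^Nw^j$ satisfies $\operatorname{Re}[\Gamma\Pi_N]\ge0$ on $\Omega_N$. This also holds at $w=1$, where $\Pi_N$ vanishes.

Along a subsequence, $\pi_j^N\to\pi_j$ for every $j$, and the limits define a multiplier $\Pi$. For every continuous $\varphi$,

$$\frac1N\sum_{w^N=1}\varphi(w)\Pi_N(w)\longrightarrow\frac1{2\pi}\int_0^{2\pi}(\varphi\Pi)(e^{it})\,dt.$$

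Indeed, this holds for monomials, and it extends by density because $|\Pi_N|,|\Pi|\le2$. Take $\varphi=u\Gamma$ with $u\ge0$ continuous. We obtain $\int u\operatorname{Re}[\Gamma\Pi]\ge0$, which proves (ii). ∎

## 3 Lower bound for PnP forward-backward schemes

### 3.1 Cycles of stationary schemes

**Theorem 1 (Cycles above $\Lambda_\eta$).** *Let $L\in(0,1)$ and $M=L/(1+L)$. Fix a stationary scheme with damping $\eta$, and let $\ell>\Lambda_\eta$. Then there are a dimension $n$, semi-algebraic functions $f\in\mathcal F_\ell$ and $g\in\mathcal G_L$, and a starting point such that the iterates (3) satisfy:*

- *(i) $x_k-x_k^\circ\to0$ for a periodic sequence $(x_k^\circ)$;*
- *(ii) $\|x_{k+1}-x_k\|$ tends to a positive limit.*

**Remark 1.** The resulting objective $F$ is nonnegative, coercive and semi-algebraic, hence KŁ. The failure occurs from the usual initialization, with constant history.

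**Remark 2.** Since $M/(1-M)=L$, we can write

$$\Lambda_\eta=M\,\frac{1+(1+\eta L)^2}{(\eta L)^2}\le\frac5{L\eta^2}.\tag{10}$$

A stationary scheme with a guarantee on $\mathcal F_\ell\times\mathcal G_L$ in all dimensions must therefore have $\eta\le\sqrt{5/(L\ell)}$.

We first fix notation for the proof. For a power series $P=\sum P_jw^j$ with summable coefficients and a sequence $x$ that is bounded as $k\to-\infty$, write $(Px)_k=\sum P_jx_{k-j}$. Set

$$H(w)=\sum_{j\ge1}h_jw^j,\qquad E_m(w)=\frac{m\,(1-(1-\eta)w)+(1-w)(1-\eta\theta w)}{\eta}.$$

Then $H(0)=0$, $H(1)=1$ and $E_m(1)=m$, and $H$ is Lipschitz on $\mathbb T$. If $D$ acts as $(1+m)^{-1}\mathrm{Id}$ on its inputs, then (3) is equivalent to

$$q_k=(Hx)_k,\qquad\nabla f(q_k)=-(E_mx)_k\qquad(k\ge1).\tag{11}$$

**Lemma 4.**

- *(i) If $m\ge0$, then $E_m$ has no zero in $\overline{\mathbb D}\setminus\{1\}$.*
- *(ii) If $-M\le m<0$, then $E_m(w)=(\rho-w)R(w)$, where $\rho\in(0,1)$ and $R$ is a real polynomial without zeros in $\overline{\mathbb D}$. For $m=-M$ we have $\rho\le1/(1+\eta L)$.*

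*Proof.* **(i)** On $\overline{\mathbb D}\setminus\{1\}$, both $(1-w)/(1-(1-\eta)w)$ and $1-\eta\theta w$ have positive real part. Their product cannot equal $-m$.

**(ii)** Since $E_m(0)>0>E_m(1)$, there is a root $\rho\in(0,1)$. The quotient is $R(w)=R(0)-\theta w$. As $R(1)=|m|/(1-\rho)>0$, we have $R(0)>\theta$, so $R$ has no zero in $\overline{\mathbb D}$. For $m=-M$, the equation $E_m(\rho)=0$ gives $1-\rho\ge M(1-(1-\eta)\rho)$, which is the stated bound. ∎

### 3.2 Construction of the data term and of the denoiser

Define $\Gamma_{m,l}=\overline{E_m}\,(E_m+lH)$ on $\mathbb T$.

**Proposition 1.** *If $\Gamma_{m,l}$ is cyclic for some $|m|\le M$ and $0<l<\ell$, then the conclusion of Theorem 1 holds.*

*Proof.* We build a periodic solution of (11) by convex interpolation, in the spirit of [7, 17]. We then add one coordinate so that it is reached from a constant history.

**Step 1: a periodic orbit.** Take $N$ and $\nu$ as in (9), and view $\mathbb C^{N-1}$ as a real Euclidean space. For $k\in\mathbb Z$, set

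$$\hat x_k=(\sqrt{\nu_w}\,w^{-k})_{w\in\Omega_N},\qquad\hat p=-E_m\hat x,\qquad\hat q=H\hat x,\qquad\hat u=\hat q-\hat p/\ell.$$

A series $P$ acts on the coordinate of index $w$ as multiplication by $P(w)$. Hence (9) gives

$$\langle\hat p_k-\hat p_{k+j},\,\hat q_k-\hat p_k/l\rangle=-\frac1l\sum_w\nu_w\operatorname{Re}[(1-w^j)\Gamma_{m,l}(w)]\ge0.$$

All the $\hat p_k$ have the same norm, so for all $j$ and $k$,

$$\langle\hat p_k-\hat p_j,\hat u_k\rangle\ge\frac12\Big(\frac1l-\frac1\ell\Big)\|\hat p_k-\hat p_j\|^2.$$

The polyhedral convex function $S(u)=\max_j\langle\hat p_j,u\rangle$ therefore has gradient $\hat p_k$ on a neighborhood of $\hat u_k$. It is nonnegative because the $\hat p_j$ sum to zero over a period.

Let $d$ be the first index with $h_d\neq0$. Put $x_k=0$ for $k\le d$ and $x_k=\hat x_k$ for $k>d$. Define $p=-E_mx$, $q=Hx$ and $u=q-p/\ell$. These sequences are bounded and vanish for $k\le d$. Moreover $p_k=\hat p_k$ for $k\ge d+3$, and $u_k-\hat u_k\to0$. So there is $K\ge d$ such that

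$$p_k=\nabla S(u_k)\qquad\text{for }k>K.\tag{12}$$

**Step 2: a coordinate that separates the first iterates.** Run the scheme on $\mathbb R$ from the point $1$, with denoiser $t\mapsto t/(1+m')$ and data term $\frac a2t^2$. Call the iterates $\xi_k$ and set $\zeta=H\xi$. Then $\zeta_1=\dots=\zeta_d=1$. We claim that $m'\in(0,M)$ and $a\in(0,\ell)$ can be chosen so that

$$\xi_k\to0,\quad\zeta_k\to0,\quad\text{and the }\zeta_k,\ k\ge d,\text{ are nonzero and pairwise distinct.}\tag{13}$$

By Lemma 4(i), the pairs $(m',a)$ for which $E_{m'}+aH$ has no zero in $\overline{\mathbb D}$ form a nonempty open set. For such a pair, (11) gives

$$\sum_{k\ge1}(\xi_k-\xi_{k-1})w^k=-\frac{(m'+a)\,w}{E_{m'}(w)+aH(w)}.$$

By Wiener's lemma, the coefficients of this series are absolutely summable. Their sum is $-1$, so $\xi_k\to0$ and $\zeta_k\to0$.

Next, $\xi_k$ and $\zeta_k$ are polynomials in $\sigma=1/(1+m')$ and $a$. At $a=0$, the degree of $\xi_k$ in $\sigma$ is exactly $k$, so that of $\zeta_k$ is exactly $k-d$ for $k\ge d$. The polynomials $\zeta_k$ and $\zeta_k-\zeta_j$, for distinct $j,k\ge d$, are thus nonzero. Their zero sets form a countable family of null sets, which we can avoid. This proves (13).

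**Step 3: the data term.** For a scale $\kappa>0$, set

$$X_k=(x_k,\kappa\xi_k),\quad Q_k=(q_k,\kappa\zeta_k),\quad P_k=(p_k,\kappa a\zeta_k),\quad U_k=Q_k-P_k/\ell.$$

Define a convex function and a family of affine functions by

$$\Psi_0(u,t)=S(u)+\frac{a\,t^2}{2(1-a/\ell)},\qquad\Psi_k(U)=\Psi_0(U_k)+\langle P_k,U-U_k\rangle\quad(d\le k\le K).$$

For $j\ge d$ we have

$$\Psi_0(U_j)-\Psi_k(U_j)=\big[S(u_j)-S(u_k)-\langle p_k,u_j-u_k\rangle\big]+\tfrac a2\big(1-\tfrac a\ell\big)\kappa^2(\zeta_j-\zeta_k)^2.$$

The bracket is bounded, independently of $\kappa$, and vanishes for $j=k$. By (13), $|\zeta_j-\zeta_k|$ is bounded away from zero for $d\le k\le K$, $j\ge d$ and $j\ne k$. We fix $\kappa$ large enough for all these differences to be nonnegative.

The nonnegative convex function $\Psi=\max(\Psi_0,\Psi_d,\dots,\Psi_K)$ then equals $\Psi_0$ at every $U_j$ with $j\ge d$. It satisfies $P_k\in\partial\Psi(U_k)$ for all $k\ge1$:

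- for $d\le k\le K$, because $\Psi_k$ is active at $U_k$;
- for $k>K$, because $\Psi_0$ is active at $U_k$ and (12) holds;
- for $k<d$, because $(U_k,P_k)=(U_d,P_d)$.

Let $f(X)=\min_U\{\Psi(U)+\frac\ell2\|X-U\|^2\}$. This Moreau envelope is semi-algebraic and belongs to $\mathcal F_\ell$. Since $\ell(Q_k-U_k)=P_k\in\partial\Psi(U_k)$, it satisfies $\nabla f(Q_k)=P_k$.

**Step 4: the denoiser.** Choose $r_0$ larger than the norms of all the vectors $x_k+\theta(x_k-x_{k-1})-p_{k+1}$. Let $\gamma(0)=\gamma'(0)=0$, and let $\gamma''$ be continuous, equal to $m/(1+m)$ on $[0,r_0]$, affine on $[r_0,r_0+1]$ and equal to $L$ afterwards. Set

$$g(x,t)=C+\gamma(\|x\|)+\frac{m'\,t^2}{2(1+m')}.$$

This function is $\mathcal C^2$, semi-algebraic and coercive, and it is nonnegative for large $C$. The eigenvalues of its Hessian are $\gamma''(\|x\|)$, $\gamma'(\|x\|)/\|x\|$ and $m'/(1+m')$. They lie in $[-L,L]$ because $|m|,m'\le M$. Hence $g\in\mathcal G_L$, and

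$$D(x,t)=\Big(\frac x{1+m},\frac t{1+m'}\Big)\qquad\text{for }\|x\|\le r_0.$$

Both blocks of $X_k$ satisfy (11), with $m$ and $m'$ respectively. So $(X_k)$ is the sequence generated by (3) from $(0,\kappa)$. Finally, $X_k-(\hat x_k,0)\to0$ and

$$\|X_{k+1}-X_k\|^2\to\sum_w\nu_w|1-w|^2>0.\qquad∎$$

### 3.3 Proof of Theorem 1

Suppose that no $\Gamma_{m,l}$ with $|m|\le M$ and $0<l<\ell$ is cyclic. By Proposition 1, it suffices to reach a contradiction.

We first show that $E_m+aH$ has no zero on $\mathbb T\setminus\{1\}$ when $|m|\le M$ and $0<a<\ell$. At such a zero $w$, Lemma 4 gives $E_m(w)\ne0$. For $l\in(a,\ell)$ we would then have

$$\Gamma_{m,l}(w)=(1-l/a)|E_m(w)|^2<0,$$

contrary to Lemma 3(i).

Now fix $l\in(\Lambda_\eta,\ell)$, so that $l>M$, and consider

$$\chi_t=E_{(1-2t)M}+t\,lH,\qquad t\in[0,1].$$

The function $\chi_0=E_M$ has no zero in $\overline{\mathbb D}$. No $\chi_t$ vanishes on $\mathbb T$, by the previous paragraph and because $\chi_t(1)=(1-t)M+t(l-M)>0$. By the argument principle, $\chi_1=E_{-M}+lH$ has no zero in $\overline{\mathbb D}$.

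Write $E_{-M}=(\rho-w)R$ as in Lemma 4, and set

$$B(w)=\frac{(1-\rho w)\,\chi_1(w)}{R(w)}.$$

This function is zero-free on $\overline{\mathbb D}$. Using $H(0)=0$ and $R(1)=M/(1-\rho)$, we find

$$B(0)=\rho,\qquad B(1)=(1-\rho)^2\,\frac{l-M}{M}.$$

On $\mathbb T$ we have $\rho-\bar w=-\bar w(1-\rho w)$, and therefore $\Gamma_{-M,l}=-|R|^2\,\bar wB$. The two conclusions of Lemma 3 are thus the two assumptions of Lemma 2. We obtain $B(1)\le2B(0)$, that is,

$$l\le M\,\frac{1+\rho^2}{(1-\rho)^2}.$$

The right-hand side increases with $\rho$, and $\rho\le1/(1+\eta L)$. By (10), $l\le\Lambda_\eta$, a contradiction. ∎

### 3.4 Adaptive schemes

Varying the coefficients along the iterations does not remove the restriction. The next bound follows from the classical Chebyshev argument [18].

**Proposition 2.** *Let $L\in(0,1)$, $\eta\in(0,1]$ and $\ell>M(1+2/(\eta L))^2$, and take $D=(1+L)\mathrm{Id}$. There are $C>0$ and $r>1$ with the following property. In every dimension $n$, there are a unit vector $x_0$ and a quadratic $f\in\mathcal F_\ell$, with $F$ strongly convex and minimal at $0$, such that*

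$$\|x_k\|\ge Cr^k\qquad(0\le k<n)$$

*for every sequence with $x_{-1}=x_0$ that obeys the second line of (3) with arbitrary $\eta_k\in[\eta,1]$, $\theta_k\ge0$ and $q_{k+1}\in\operatorname{span}(x_0,\dots,x_k)$.*

**Remark 3.** For $\eta=1$, the condition reads $\ell M>(2-M)^2$. In this example $g=-\frac L2\|\cdot\|^2$ and $\phi=-\frac M2\|\cdot\|^2$ are not bounded below, although $F$ is.

*Proof.* Choose $M'\in(M,\ell)$ such that

$$\omega:=\frac{\sqrt\ell+\sqrt{M'}}{\sqrt\ell-\sqrt{M'}}<1+\eta L.$$

Let $t(a)=(\ell+M'-2a)/(\ell-M')$. Let $Q=\operatorname{diag}(a_i)$, where the $t(a_i)$ are the zeros of the Chebyshev polynomial $T_n$. Take $f(x)=\frac12\langle Qx,x\rangle$ and $x_0=n^{-1/2}(1,\dots,1)$.

By induction, $x_k=P_k(Q)x_0$ for polynomials of degree at most $k$, with $P_{-1}=P_0=1$ and

$$P_{k+1}(0)=(1+\eta_kL)P_k(0)+\eta_k\theta_k(1+L)\big(P_k(0)-P_{k-1}(0)\big).$$

Hence $P_k(0)\ge(1+\eta L)^k$. Expand $P_k=\sum_{j\le k}c_j\,T_j\circ t$. For $k<n$, discrete orthogonality gives $\|x_k\|^2\ge\frac12\sum c_j^2$. Since $T_j(t(0))=(\omega^j+\omega^{-j})/2\le\omega^j$, the Cauchy–Schwarz inequality yields

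$$\|x_k\|\ge\sqrt{\frac{1-\omega^{-2}}2}\,\Big(\frac{1+\eta L}\omega\Big)^k.\qquad∎$$

## 4 PnP Proximal Gradient Descent with two weights

### 4.1 The $(\alpha,s)$PGD algorithm

The $\alpha$PGD algorithm uses the same weight in its two averaging steps. We separate them:

$$\begin{cases}q_{k+1}=(1-s)y_k+sx_k,\\ x_{k+1}=\operatorname{Prox}_\phi(x_k-\nabla f(q_{k+1})),\\ y_{k+1}=(1-\alpha)y_k+\alpha x_{k+1}.\end{cases}\tag{14}$$

In the primal-dual derivation of [3, Appendix A], this amounts to replacing the extrapolation parameter $1-\alpha$ by $(1-\alpha)s/\alpha$.

**Theorem 2 (Convergence of $(\alpha,s)$PGD).** *Let $f$ be convex with $\ell$-Lipschitz gradient. Let $\phi$ be proper, lsc and $M$-weakly convex, with $F=f+\phi$ bounded below. Assume that $y_0\in\operatorname{dom}\phi$ and*

$$0\le M<\alpha<1,\qquad\frac{\alpha}{1+(1-\alpha)(1-M)}\le s\le\min\Big(\alpha,\frac1\ell\Big).\tag{15}$$

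*Then the iterates (14) satisfy:*

- *(i) $\sum_k(\|x_{k+1}-x_k\|^2+\|x_k-y_k\|^2)<\infty$ and $\min_{1\le k\le K}\operatorname{dist}(0,\partial F(x_k))=\mathcal O(1/\sqrt K)$.*
- *(ii) $F(x_k)$ converges, and every cluster point of $(x_k)$ is a stationary point of $F$.*
- *(iii) If $F$ is KŁ and $(x_k)$ is bounded, then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $(x_k)$ and $(y_k)$ converge to the same stationary point. The sequence $(x_k)$ is bounded if $F$ is coercive.*

**Remark 4.** For $s=\alpha$, condition (15) becomes $M<\alpha\le1/\ell$ with $\alpha<1$. After multiplying $F$ by the stepsize, this covers the range of [3, Theorem 2]. Point (iii) therefore proves the convergence of the iterates that was left open there. The smaller weight $s$ gains a factor tending to $2$ as $M\to0$. A comparable factor is gained by retuning momentum in the strongly convex setting [19].

*Proof.* Set

$$b=1-\alpha,\qquad c=\frac{\alpha-s}b,\qquad t=s+c=(1+c)\alpha.$$

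Condition (15) gives $0\le c\le s(1-M)$. For $k\ge1$, write

$$\Delta_k=x_k-x_{k-1},\quad r_k=x_k-y_{k-1},\quad e_k=x_k-y_k=br_k,\quad p_k=\nabla f(q_k).$$

The proximal step gives $v_k:=-\Delta_k-p_k\in\partial\phi(x_k)$. The averaging steps give

$$\Delta_{k+1}=r_{k+1}-e_k,\qquad q_k+s\Delta_k=y_k-ce_k=(1+c)y_k-cx_k.\tag{16}$$

Define

$$A_k=f(q_k)+s\langle p_k,\Delta_k\rangle,\qquad G_k=\phi(y_{k-1})-\phi(x_k)+\langle v_k,r_k\rangle+\tfrac M2\|r_k\|^2.$$

By (5), $G_k\ge0$. Our Lyapunov function is

$$V_k=A_k+(1+c)\phi(y_k)-c\,\phi(x_k)+\tfrac s2\|\Delta_k\|^2+\tfrac t2\|e_k\|^2.$$

*Decrease of $V_k$.* Abbreviate $r=r_{k+1}$, $\Delta=\Delta_{k+1}$ and $\delta=p_{k+1}-p_k$. By (16), $q_{k+1}-q_k=tr-c\Delta-s(\Delta-\Delta_k)$. Inequalities (7), (6) and (5) give, in this order,

$$\begin{aligned}A_{k+1}-A_k&\le\langle p_{k+1},tr-c\Delta\rangle+s\langle\delta,\Delta_k\rangle-\tfrac s2\|\delta\|^2,\\ \phi(y_{k+1})-\phi(y_k)&\le\alpha\langle v_{k+1},r\rangle+\tfrac M2\alpha(1+b)\|r\|^2-\alpha G_{k+1},\\ \phi(x_k)-\phi(x_{k+1})&\le-\langle v_k,\Delta\rangle+\tfrac M2\|\Delta\|^2.\end{aligned}$$

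We add them with weights $1$, $1+c$ and $c$. Since $p_{k+1}+v_{k+1}=-\Delta$ and $p_{k+1}+v_k=\delta-\Delta_k$, the terms that involve neither $M$ nor $G_{k+1}$ are

$$-t\langle\Delta,r\rangle=\tfrac t2\big(\|e_k\|^2-\|\Delta\|^2-\|r\|^2\big)$$

and

$$\tfrac s2\|\Delta_k\|^2-\tfrac s2\|\delta-\Delta_k\|^2-c\langle\delta-\Delta_k,\Delta\rangle\le\tfrac s2\|\Delta_k\|^2+\tfrac{c^2}{2s}\|\Delta\|^2.$$

With $e_{k+1}=br$ and $1-b^2=\alpha(1+b)$, we obtain

$$V_k-V_{k+1}\ge\frac{t(1+b)(\alpha-M)}2\|r_{k+1}\|^2+\frac c2\Big(1-M-\frac cs\Big)\|\Delta_{k+1}\|^2+tG_{k+1}.\tag{17}$$

All three terms on the right are nonnegative.

*Lower bound on $V_k$.* Apply (7) at $y_k=q_k+s\Delta_k+ce_k$, and (5) at $x_k$:

$$f(y_k)\le A_k+\tfrac s2\|\Delta_k\|^2-c\langle v_k,e_k\rangle+\tfrac{c^2}{2s}\|e_k\|^2,$$

$$\phi(y_k)-\phi(x_k)\ge-\langle v_k,e_k\rangle-\tfrac M2\|e_k\|^2.$$

As $t-c^2/s-cM\ge s$, these imply

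$$V_k\ge F(y_k)+\tfrac s2\|e_k\|^2.\tag{18}$$

Thus $V_k$ decreases to a finite limit $V_\infty$.

**(i)** For $k\ge3$, let $d_k=(V_{k-2}-V_k)^{1/2}$, so that $\sum d_k^2<\infty$. By (17), $r_k$ and $r_{k-1}$ are $\mathcal O(d_k)$, and $G_k=\mathcal O(d_k^2)$. The vectors

$$e_k=br_k,\qquad\Delta_k=r_k-br_{k-1},\qquad x_k-q_k=s\Delta_k+(1+c)e_k$$

are then $\mathcal O(d_k)$ as well. Since $\nabla f(x_k)-p_k-\Delta_k\in\partial F(x_k)$, there is a constant $C$ such that

$$\operatorname{dist}(0,\partial F(x_k))\le Cd_k.\tag{19}$$

This proves (i).

**(ii)** Inequalities (5) and (6) give

$$-\tfrac M2\|e_k\|^2\le\phi(y_k)-\phi(x_k)+\langle v_k,e_k\rangle\le bG_k.$$

By (7), $A_k=f(x_k)-(1+c)\langle p_k,e_k\rangle+\mathcal O(d_k^2)$. We substitute both estimates in $V_k$ and use $p_k+v_k=-\Delta_k$. After enlarging $C$, we get

$$|V_k-F(x_k)|\le Cd_k^2.\tag{20}$$

Hence $F(x_k)\to V_\infty$.

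If $x_{k_i}\to x^*$, then $v_{k_i}\to-\nabla f(x^*)$. Passing to the limit in (5), with $\phi$ lsc, shows that $x^*\in\operatorname{dom}\phi$ and $-\nabla f(x^*)\in\partial\phi(x^*)$. Taking $y=x^*$ in (5) also gives $\phi(x_{k_i})\to\phi(x^*)$. So $x^*$ is stationary and $F(x^*)=V_\infty$.

**(iii)** As in the perturbed descent argument of [20], we apply the KŁ inequality to $F$ rather than to the Lyapunov function. Let $\tau_k=V_k-V_\infty$. If some $\tau_k$ vanishes, then $d_k=0$ for all large $k$ and $(x_k)$ is eventually constant. Otherwise, take $\psi$ as in (4) for the compact set of cluster points. For large $k$, one of two cases occurs.

- If $\tau_k\le2Cd_k^2$, then $d_k\sqrt{2C/\tau_k}\ge1$.
- If $\tau_k>2Cd_k^2$, then $F(x_k)-V_\infty\ge\tau_k/2$ by (20). With (4), (19) and the concavity of $\psi$, this gives $Cd_k\psi'(\tau_k/2)\ge1$.

In both cases $d_k\Theta'(\tau_k)\ge1$, where $\Theta(\tau)=2C\psi(\tau/2)+2\sqrt{2C\tau}$. Since $\Theta$ is concave,

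$$\Theta(\tau_k)-\Theta(\tau_{k+2})\ge\Theta'(\tau_k)\,d_{k+2}^2\ge\frac{d_{k+2}^2}{d_k}\ge2d_{k+2}-d_k.$$

Summing over $k$ gives $\sum d_k<\infty$, and so $\sum\|\Delta_k\|<\infty$. Thus $(x_k)$ converges, and $(y_k)$ has the same limit because $e_k\to0$.

If $F$ is coercive, (18) shows that $(y_k)$ is bounded, and hence so is $(x_k)$. ∎

### 4.2 ProxPnP-$(\alpha,s)$PGD and the exact threshold

With $\operatorname{Prox}_\phi=D$ and $y_0=x_0$, algorithm (14) is the undamped stationary scheme with $\theta=0$ and

$$h_1=s+(1-s)\alpha,\qquad h_j=(1-s)\alpha(1-\alpha)^{j-1}\quad(j\ge2).$$

**Corollary 1 (Exact threshold without damping).** *Let $L\in(0,1)$, $M=L/(1+L)$ and $\ell=\lambda L_f$.*

- *(i) If $\lambda L_fM<1+(1-M)^2$, one undamped stationary scheme satisfies $\|x_{k+1}-x_k\|\to0$ in every dimension, for all $f\in\mathcal F_\ell$, $g\in\mathcal G_L$ and $x_0$. Its iterates converge to a stationary point whenever $F$ is KŁ.*
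- *(ii) If $\lambda L_fM>1+(1-M)^2$, no undamped stationary scheme has either property, even on semi-algebraic problems.*

*Proof.* Take $s=\alpha/(1+(1-\alpha)(1-M))$. As $\alpha$ decreases to $M$, $s$ tends to $1/\Lambda_1<1/\ell$. So (15) holds for $\alpha>M$ close to $M$. Since $F\ge g$ is coercive, Theorem 2 gives (i). Point (ii) is Theorem 1 with $\eta=1$. ∎

Table 1 compares the limits on $\lambda L_f$. Its first two rows correspond to the $\alpha$PGD experiments of [3].

| $L$ | PGD [3]: $2-M$ | $\alpha$PGD [3]: $1/M$ | Threshold $\Lambda_1$ |
|---|---|---|---|
| $\to1$ | 1.5 | 2 | 2.5 |
| $0.6$ | 1.625 | 2.67 | 3.71 |
| $0.1$ | 1.91 | 11 | 20.09 |

*Table 1: Upper limits on $\lambda L_f$ for undamped stationary schemes.*

## 5 Conclusion

The product $\lambda L_fM$ identified in [3] governs the whole class of undamped stationary forward-backward schemes. The constant $1$ in their condition can be raised to $1+(1-M)^2$ and no further, whatever the inertia and the averaging weights. Within stationary schemes, damping is therefore necessary for a guarantee at large $\lambda$.

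These are worst-case results over all smooth convex data terms and all dimensions. We have not decided the equality case, nor the exact threshold for least-squares data terms or for adaptive rules. For strong damping, a gap remains between the sufficient condition (1), of order $1/\eta$, and our bound (2), of order $1/\eta^2$.
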